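\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defn}{Definition}
\newenvironment{proof}{\medskip {\noindent\bf Proof:}}{$\parallel$ \medskip}
\newenvironment{rema}{{\noindent\bf Remark:}}{$\parallel$ \smallskip}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fU}{\mathfrak{U}}

\begin{document}

\title{The Asymptotic Price of Adaptation for Median Confidence Regions: A Golden-Ratio Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pe\~na and Kim found the equivariant confidence region (CR) for the median that has least expected Lebesgue content when the error distribution is known. This paper determines how closely that oracle can be matched when the distribution is unknown. Coverage is required to be asymptotically at least $1-\alpha>1/2$, uniformly over all continuous distributions. Content is compared over densities whose valleys are lower than the peaks on both sides by a factor of at most $\kappa$. As the sample size grows, the smallest worst-case ratio to the oracle's content lies between $C^{-1}\kappa^\tau e^{-C\sqrt{\log\kappa}}$ and $C\kappa^\tau$, where $\tau=(\sqrt5-1)/2$ and $C$ depends only on $\alpha$. One sequence of randomized CRs attains the upper bound for every $\kappa$, without smoothness or tail conditions. For unimodal densities the smallest ratio equals the value of an explicit Gaussian minimax problem. It exceeds one, and it is at most $1.18$ at the 95\% level. By comparison, the sign-statistic based CR has an unbounded ratio over unimodal densities, and the plug-in CRs of Pe\~na and Kim fail the coverage requirement.
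\end{abstract}

\section{Introduction and Motivation}
\label{sect-intro}

Let $X_1,\ldots,X_n$ be independent and identically distributed from a continuous distribution $F$ with median $\Delta=\inf\{x:F(x)\ge1/2\}$. This is the nonparametric measurement error model of Pe\~na and Kim \cite{PK}, except that $F$ here denotes the distribution of the observations and not of the errors. A confidence region (CR) is a set $\Gamma\subset\Re$ determined by the sample and an independent randomizer, with the event $\{\theta\in\Gamma\}$ jointly measurable. Its content is $\cC[\Gamma;F]=E_F\,\nu(\Gamma)$, where $\nu$ is Lebesgue measure. Throughout, $\alpha\in(0,1/2)$ is fixed.

In \cite{PK}, equivariance under shifts and increasing transformations reduces the choice of a CR to a selection of gaps $[X_{(k)},X_{(k+1)})$, $k=0,\ldots,n$, made without looking at the data. Let $b(k;n,p)$ be the binomial probability function. Let $\mathcal D_n$ consist of the selection probabilities $\delta:\{0,\ldots,n\}\to[0,1]$ with $\sum_k\delta(k)b(k;n,1/2)\ge1-\alpha$. The best equivariant CR for a known $F$, which we call the {\em oracle}, has content
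$$\cO_n(F)=\min_{\delta\in\mathcal D_n}\int_{\{0<F(\theta)<1\}}\sum_k\delta(k)\,b(k;n,F(\theta))\,d\theta .$$
As in \cite{PK}, the two extreme gaps end at the endpoints of the support. Pe\~na and Kim imitate the oracle by estimating the expected gap lengths, and their simulations show some loss of coverage. We ask how well {\em any} procedure can imitate it without such a loss.

A more demanding benchmark results from moving the minimum inside the integral:
$$\cL_n(F)=\int_{\{0<F(\theta)<1\}}\min_{\delta\in\mathcal D_n}\sum_k\delta(k)\,b(k;n,F(\theta))\,d\theta\ \le\ \cO_n(F).$$
If the support of $F$ is an interval, then every CR with coverage at least $1-\alpha$ for all continuous distributions has $\cC[\Gamma;F]\ge\cL_n(F)$, even if it is tailored to $F$ and is not equivariant. This is the argument of Pratt \cite{Pra61}. Write $\cC[\Gamma;F]=\int P_F\{\theta\in\Gamma\}d\theta$, reweight $F$ to have mass $1/2$ on each side of $\theta$, and apply the Neyman-Pearson Lemma.

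\begin{defn}
A sequence of CRs $(\Gamma_n)$ is honest if
$\liminf_{n}\inf_F P_F\{\Delta\in\Gamma_n\}\ge1-\alpha,$
the infimum being over all continuous distributions.
\end{defn}

\begin{defn}
For $\kappa\ge1$, let $\fU_\kappa$ be the class of distributions with valley depth at most $\kappa$, that is, with a density $f$ such that
$$\kappa f(y)\ge\min\{f(x),f(z)\}\quad\mbox{whenever } x<y<z.$$
Let $r_n(\Gamma_n;\kappa)$ be the supremum of $\cC[\Gamma_n;F]/\cO_n(F)$ over $F\in\fU_\kappa$. The price of adaptation is
$$\rho(\kappa)=\inf_{(\Gamma_n)\ \mathrm{honest}}\ \limsup_{n\to\infty}\ r_n(\Gamma_n;\kappa).$$
\end{defn}

Distributions with an infinite benchmark are omitted from all such suprema. The class $\fU_1$ consists of the unimodal densities. For a bimodal density, the valley depth is the ratio of the lower peak to the trough. The class only governs where content is assessed, since coverage is demanded for every continuous $F$.

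The main result, Theorem \ref{theo-golden}, is that for a constant $C=C(\alpha)$ and all $\kappa\ge1$,
\begin{equation}
\label{main}
C^{-1}\kappa^{\tau}e^{-C\sqrt{\log\kappa}}\ \le\ \rho(\kappa)\ \le\ C\kappa^{\tau},\qquad \tau=\frac{\sqrt5-1}{2}.
\end{equation}
One sequence of CRs achieves the upper bound for all $\kappa$, and does so even against $\cL_n$. The lower bound implies that no honest sequence stays within a constant factor of the oracle over all continuous distributions. Theorem \ref{theo-unimodal} identifies $\rho(1)$ with the value of a Gaussian minimax problem. It also shows that $\rho(1)>1$, and that $\rho(1)\le1.18$ when $\alpha=.05$.

The exponent arises as follows. Just beside a tight cluster of observations, a CR that competes with the oracle must spend nearly all of its error probability on one tail. A narrow valley placed there is then included too often when the median lies on its far side. Balancing the width of the valley against its distance from the median amounts to maximizing $(2z\lambda-\lambda^2)/(z^2+\lambda^2)$, and the maximum is $\tau$.

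\begin{rema}
The lower bounds apply in particular to CRs with coverage at least $1-\alpha$ for every $n$. The CRs constructed here are only shown to be honest. To obtain coverage at least $1-\alpha$ for every $n$, one may construct them for any $\alpha'<\alpha$ and use the sign-statistic based CR for finitely many $n$. The content bounds then refer to the benchmarks of level $1-\alpha'$.
\end{rema}

Section \ref{sect-gauss} derives a necessary condition from a Gaussian limit. Section \ref{sect-adaptive} develops a family of data-adaptive CRs. The two theorems are proved in sections \ref{sect-valley} and \ref{sect-unimodal}. Section \ref{sect-existing} examines existing CRs and related work, and section \ref{sect-conclusion} concludes.

\section{Reduction to a Gaussian Problem}
\label{sect-gauss}

\subsection{Limits of the Benchmarks}

Let $\xi$ be standard normal, with density $\phi$ and distribution function $\Phi$. Put
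$$z_\alpha=\Phi^{-1}(1-\alpha),\qquad \beta=z_{\alpha/2}-z_\alpha,\qquad\psi(z)=\Phi(z_\alpha-z).$$
Constants $C$ depend only on $\alpha$ unless stated otherwise. Since $-1\le(\log\Phi)''\le0$ and $\psi(0)>1/2$,
\begin{align}
\psi(z+\sigma)^2&\le e^{\sigma^2}\psi(z)\psi(z+2\sigma),&&z,\sigma\in\Re,\label{psi1}\\
\psi(z+\sigma)&\le2\psi(z)\psi(\sigma),&&z,\sigma\ge0.\label{psi2}
\end{align}

If $F\in\fU_\kappa$, then $\{f>0\}$ is an interval, and the quantile function $Q$ is locally absolutely continuous with derivative $q=1/(f\circ Q)$. Moreover, $q(p)\le\kappa\max\{q(p'),q(p'')\}$ for $p'<p<p''$. Hence the averages of $q$ over three nonoverlapping intervals, numbered from left to right, satisfy
\begin{equation}
\label{averages}
\bar q_2\le\kappa\max\{\bar q_1,\bar q_3\}.
\end{equation}

We standardize ranks by $x_k=(2k-n)/\sqrt n$ and probabilities by $p_n(z)=(1+z/\sqrt n)/2$. Under $P_z$, let $B$ be binomial with parameters $n$ and $p_n(z)$. Define a measure on $(-\sqrt n,\sqrt n)$ by $W_{n,F}(z,z']=Q(p_n(z'))-Q(p_n(z))$. Then
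$$\cO_n(F)=\min_{\delta\in\mathcal D_n}\int E_z\delta(B)\,W_{n,F}(dz),\qquad \cL_n(F)=\int\psi_n(|z|)\,W_{n,F}(dz).$$
Here $\psi_n(z)$ is the $P_z$-probability of acceptance for the randomized level-$\alpha$ sign test that rejects for large $B$. For a locally finite measure $W$ on $\Re$, the corresponding quantities are
$$\cO(W)=\inf_{\delta}\int E\delta(z+\xi)\,W(dz),\qquad \cL(W)=\int\psi(|z|)\,W(dz),$$
where $\delta:\Re\to[0,1]$ ranges over the functions with $E\delta(\xi)\ge1-\alpha$.

We identify a function of $k$ with a step function on the cells of length $2/\sqrt n$ centered at the $x_k$. By the local limit theorem and Scheff\'e's lemma, the histogram density $\phi_{n,z}$ of $x_B$ under $P_z$ satisfies
\begin{equation}
\label{llt}
\phi_{n,z_n}\to\phi(\cdot-z)\ \mbox{ in } L^1\quad\mbox{whenever } z_n\to z.
\end{equation}

\begin{lemm}
\label{lemm-bench}
\begin{itemize}
\item[(i)] The infimum in $\cO(W)$ is attained by the indicator of an interval of normal probability $1-\alpha$.
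\item[(ii)] If $W_{n,F_n}\to W$ vaguely, then $\liminf\cO_n(F_n)\ge\cO(W)$ and $\liminf\cL_n(F_n)\ge\cL(W)$.
\item[(iii)] If in addition the $W_{n,F_n}$ have uniformly bounded densities, then $\cO_n(F_n)\to\cO(W)$.
\end{itemize}
\end{lemm}

\begin{proof}
The cost of $\delta$ is $\int\delta(x)\phi(x)\{\int e^{xz-z^2/2}W(dz)\}dx$. The factor in braces is convex in $x$, so its sublevel sets are intervals, and the Neyman-Pearson argument gives (i).

For (ii), pass to a subsequence along which the optimal $\delta_n$ converge weak-$*$ to some $\delta$. By (\ref{llt}), $E_z\delta_n(B)\to E\delta(z+\xi)$ locally uniformly, and in particular $E\delta(\xi)\ge1-\alpha$. Also $\psi_n\to\psi$ locally uniformly. Integrate against continuous, compactly supported cutoffs increasing to one.

For (iii), take the interval from (i), enlarge it slightly, and truncate any infinite end far out. Since $W$ has a bounded density, this gives a bounded interval $I$ with normal probability above $1-\alpha$ and cost arbitrarily close to $\cO(W)$. For large $n$, the indicator of $\{x_k\in I\}$ belongs to $\mathcal D_n$. Its cost converges to that of $I$, the tails being controlled by Hoeffding's inequality.
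\end{proof}

\subsection{A Necessary Condition}

A {\em rule} is a measurable $a:(0,\infty)\times\Re\to[0,1]$ with $Ea(t,\xi)\ge1-\alpha$ for almost every $t$. One may read $a(t,x)$ as the probability of including a point that has standardized rank $x$ and lies $t$ rank units to the right of a tight cluster.

\begin{lemm}
\label{lemm-necessary}
Let $\kappa\ge1$ and $\ell>0$. Let $w=\kappa$ on $(0,\ell)$ and $w=1$ on $[\ell,\infty)$, and let $W_s$ have density $w(z-s)$ on $z>s$. If an honest sequence has $r_n(\Gamma_n;\kappa)\le\rho<\infty$ for infinitely many $n$, then some rule satisfies
\begin{equation}
\label{necessary}
\int_0^\infty w(t)\,Ea(t,s+t+\xi)\,dt\le\rho\,\cO(W_s)\quad\mbox{for all } s\in\Re.
\end{equation}
Furthermore, any rule satisfying (\ref{necessary}) vanishes almost everywhere on $\{x>z_\alpha+t\}$.
\end{lemm}

\begin{proof}
Put $\Psi(t)=\int_0^tw$, and let $G_n$ be the image under $\Psi$ of the uniform distribution on $[0,\sqrt n]$. Consider
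$$F_{n,s}=p_n(s)\,U[-1/n,0]+(1-p_n(s))\,G_n .$$
For large $n$ its density has three steps, the second being $1/\kappa$ times as high as the third, so $F_{n,s}\in\fU_\kappa$. We have
$$F_{n,s}(\Psi(t))=p_n\big(s+t(1-s/\sqrt n)\big).$$
Thus $\Psi(t)$ is the median when $s=s_n(t)=-t/(1-t/\sqrt n)$. For fixed $s$, Lemma \ref{lemm-bench}(iii) gives $\cO_n(F_{n,s})\to\cO(W_s)$.

The number $B$ of negative observations is sufficient for $s$. Therefore
$\tilde a_n(t,x_k)=P\{\Psi(t)\in\Gamma_n\mid B=k\}$
does not depend on $s$. Along a subsequence of the given $n$, these functions converge weak-$*$ on $(0,\infty)\times\Re$ to some $\tilde a$. Integrate the coverage probability under $F_{n,s_n(t)}$ over an arbitrary bounded Borel set of $t$, and use (\ref{llt}). This yields $E\tilde a(t,\xi-t)\ge1-\alpha$ for almost every $t$, so $a(t,x)=\tilde a(t,x-t)$ is a rule. For every $T$,
$$\cC[\Gamma_n;F_{n,s}]\ge\int_0^Tw(t)\int\tilde a_n(t,v)\phi_{n,s}(v)\,dv\,dt.$$
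Letting $n\to\infty$ and then $T\to\infty$ gives (\ref{necessary}).

For the last assertion, use the interval $(-\infty,z_\alpha]$ to bound $\cO(W_s)$. Then (\ref{necessary}) implies
$$\int\left\{\int_0^\infty a(t,v+t)\,dt\right\}\phi(v-s)\,dv\le\rho\kappa\int(z_\alpha-v)_+\,\phi(v-s)\,dv.$$
Multiply by $e^{s^2/2-sz_\alpha}$ and let $s\to\infty$. The right side tends to zero. The left side tends to infinity unless the factor in braces vanishes for almost every $v>z_\alpha$.
\end{proof}

\section{Data-Adaptive Methods}
\label{sect-adaptive}

\subsection{Block CRs}

We group the gaps into blocks of order $\sqrt n$ gaps each. Every block is tested by a sign test whose two tails are chosen by inspecting the lengths of the neighboring blocks. Choosing the tails from side information is the device of Pratt \cite{Pra63} and of Yu and Hoff \cite{YH}. Here that information comes from the sample itself.

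A {\em scheme} consists of $\eta\in(0,\frac13z_\alpha]$, an integer $J\ge1$, and Riemann integrable functions $a_0,\ldots,a_J:\Re\to[0,1]$ vanishing outside $[-J\eta,J\eta]$. We require that $a_0$ be even and that
\begin{equation}
\label{support}
a_i(x)=0\quad\mbox{for } x>z_\alpha+(i-3)\eta,\qquad i=1,\ldots,J.
\end{equation}
Let $r=\lceil\eta\sqrt n/2\rceil$, and draw $k_0$ uniformly from $\lfloor n/2\rfloor+\{0,\ldots,r-1\}$. Block $j$ is the interval $[X_{(k_0+jr)},X_{(k_0+(j+1)r)})$. Denote its length by $d_j$, and the average of $x_k$ over its $r$ gaps by $y_j$. The $y_j$ have spacing $\eta_n=2r/\sqrt n\ge\eta$, and $\eta_n\to\eta$. Define
$$m_j^\pm(i)=\min\{d_j,d_{j\pm1},\ldots,d_{j\pm i}\},\qquad h_j=\max\{m_j^-(J),m_j^+(J)\}.$$
With $V$ an independent standard uniform variable, block $j$ is labeled and included as follows.
\begin{itemize}
\item If $i\in\{1,\ldots,J\}$ is the least index with $d_{j-i}<Vh_j$, the label is $(L,i)$ and the inclusion probability is $a_i(y_j)$.
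\item If $i\in\{1,\ldots,J\}$ is the least index with $d_{j+i}<Vh_j$, the label is $(R,i)$ and the inclusion probability is $a_i(-y_j)$.
\item Otherwise the label is $0$ and the inclusion probability is $a_0(y_j)$.
\end{itemize}
The definition of $h_j$ makes the first two cases mutually exclusive. The {\em block CR} is the union of the included blocks. Only blocks with $|y_j|\le J\eta$ can be included, so a bounded number of blocks is consulted, and the CR is defined for all large $n$. It is location-scale equivariant.

Let $A_j(y_j)$ be the inclusion probability averaged over $V$. Given the block lengths,
\begin{equation}
\label{labels}
P\{\mbox{label }(L,i')\mbox{ for some }i'\le i\}=\big(1-m_j^-(i)/h_j\big)_+,
\end{equation}
and likewise for $R$ with $m_j^+$. In particular, for $1\le i\le J$,
\begin{equation}
\label{key}
P\{\mbox{no label }(L,i')\mbox{ with }i'\le i\}\le d_{j-i}/h_j.
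\end{equation}

\subsection{Coverage and Content}

In the Gaussian limit, a {\em grid} is a partition of $\Re$ into consecutive blocks of length $\eta$ with centers $c_j$, $j\in\mathbb Z$, and $d_j$ is the $W$-measure of block $j$. We say that $W$ has depth at most $\kappa$ on the grid if $d_j\le\kappa\max\{d_i,d_k\}$ for $i<j<k$. This implies
\begin{equation}
\label{dh}
h_j\le d_j\le\kappa h_j.
\end{equation}
With labels defined as before, and with terms having $d_j=0$ omitted, put
$$\cC(W)=\sum_jd_j\,EA_j(c_j+\xi).$$

\begin{lemm}
\label{lemm-transfer}
Let $\Gamma_n$ be the block CRs of a fixed scheme.
\begin{itemize}
\item[(i)] With the infimum over all continuous $F$,
$$\liminf_n\inf_FP_F\{\Delta\in\Gamma_n\}\ge\min_iEa_i(\xi)-\eta.$$
\item[(ii)] Suppose that $\cC(W)\le\rho\,\cO(W)$ for every grid and every $W$ of depth at most $\kappa$ on it. Then $\limsup_n r_n(\Gamma_n;\kappa)\le\rho$. The same holds with $\cL$ and $\cL_n$ in place of $\cO$ and $\cO_n$.
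\end{itemize}
\end{lemm}

\begin{proof}
In this proof, constants may depend on the scheme. Write $X_i=Q(U_i)$ with the $U_i$ standard uniform.

(i) The median lies in gap $B=\#\{i:U_i\le1/2\}$. The position of this gap within its block is uniform and independent of the data. The label of that block is a function of this position, of $V$, and of the $K=(J+1)r$ uniform order statistics nearest to $1/2$ on each side.

Given $B=k$, the two sides are independent. The $K$ values on the left have joint density proportional to $u^{k-K}$, where $u=2U_{(k-K+1)}$, and $E\log u=-\sum_{i<K}(k-i)^{-1}$. The symmetrized Kullback-Leibler divergence between their laws for $k$ and $k'$ is therefore
$$(k-k')^2\sum_{i=0}^{K-1}\frac1{(k-i)(k'-i)}=O(n^{-1/2})$$
when $|x_k|,|x_{k'}|\le(J+1)\eta$. The same holds on the right, and gaps outside this range are never included.

By Pinsker's inequality, we may thus treat the position and the label as independent of $B$, at a cost of $O(n^{-1/4})$ uniformly in $F$. Given the position and the label, the coverage is then $E_0a_i(\pm(x_B+e))$ for some $i$ and some $|e|\le\eta_n/2$. By Riemann integrability, this equals $Ea_i(\xi\pm e)+o(1)$ uniformly in $e$. Finally, $Ea_i(\xi\pm e)\ge Ea_i(\xi)-\eta$.

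(ii) Take any $F_n\in\fU_\kappa$, rescaled so that the benchmark in question equals one. Then $\cL_n(F_n)\le1$, so $W_n=W_{n,F_n}$ satisfies $W_n[-R,R]\le1/\psi_n(R)$. Passing to a subsequence, we may assume that $W_n\to W$ vaguely. By Lemma \ref{lemm-bench}(ii), the benchmark of $W$ is at most one. By (\ref{averages}), $W$ has depth at most $\kappa$ on each grid whose endpoints are not atoms of $W$.

The content of $\Gamma_n$ is the expectation of $\Lambda_n=\sum_jd_jA_j(y_j)$. For the ranks at the block boundaries,
$$\sqrt n\,(2U_{(k)}-1)=x_k-\xi_n+o_P(1),$$
where $\xi_n$ is asymptotically standard normal and independent of $k_0$. In the limit, the blocks thus form a grid with centers $c_j=y_j-\xi$. Because of the uniform offset, this grid is uniformly distributed modulo $\eta$ and independent of $\xi$.

By (\ref{labels}), the label probabilities are continuous in the block lengths wherever $h_j>0$. If the limiting $h_j$ is zero, then so is $d_j$, by (\ref{dh}). Hence $\Lambda_n$ converges in distribution to $\sum_jd_jA_j(c_j+\xi)$. The mean of this limit is an average of $\cC(W)$ over grids, so it is at most $\rho$. It remains to prove that $\Lambda_n$ is asymptotically uniformly integrable.

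Let $e_j$ be the length of block $j$ on the uniform scale, and let $N=\max e_j/\min e_j$ over the consulted blocks. By (\ref{averages}), $d_j\le\kappa Nh_j$. Call a block {\em inner} if $|y_j|\le z_\alpha-2\eta$, and let $H_n$ be the total length of the inner blocks.

Suppose that $z_\alpha-2\eta<y_j\le J\eta$, and let $i\ge1$ be least such that block $j-i$ is inner. Then $y_j>z_\alpha+(i-3)\eta$, which forces $i\le J$. By (\ref{support}) and (\ref{key}),
$$d_jA_j(y_j)\le d_jd_{j-i}/h_j\le\kappa NH_n.$$
Blocks on the left are treated symmetrically, so
\begin{equation}
\label{domination}
\Lambda_n\le C\kappa NH_n.
\end{equation}

Let $H_n'\ge H_n$ be the total length of the gaps with $|x_k|\le z_\alpha-\eta$. For large $n$ we have $\psi_n(z)\ge P_z\{x_B\le z_\alpha-\eta/2\}$, so $EH_n'\le\cL_n(F_n)\le1$. The part of $H_n'$ coming from $|z|\le R$ is at most $1/\psi_n(R)$. The remaining part has expectation at most
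$$\sup_{z\ge R}\frac{P_z\{x_B\le z_\alpha-\eta\}}{P_z\{x_B\le z_\alpha-\eta/2\}}.$$
By the monotone likelihood ratio property, this supremum is attained at $z=R$. It therefore converges to $\psi(R+\eta)/\psi(R+\eta/2)$, which tends to zero as $R\to\infty$. Thus $H_n$ is asymptotically uniformly integrable.

Finally, the $e_j$ and the two outer masses form a Dirichlet vector in which each $e_j$ has parameter $r$, and $H_n$ is a function of this vector. For $j\ne l$, multiplying its density by $(e_j/e_l)^2$ gives $r(r+1)/[(r-1)(r-2)]$ times the Dirichlet density with these two parameters changed to $r+2$ and $r-2$. This change moves each block boundary by at most two ranks. Consequently $E[(e_j/e_l)^2H_n]\le2EH_n'$ for large $n$. Summing over pairs gives $E[N^2H_n]\le C$, and hence $E[NH_n;N>R]\le C/R$. Together with (\ref{domination}) and the preceding paragraph, this completes the proof.
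\end{proof}

\section{Optimal CRs Focused on Bounded Valley Depth}
\label{sect-valley}

\begin{theo}
\label{theo-golden}
Let $\alpha\in(0,1/2)$ and $\tau=(\sqrt5-1)/2$. There is a constant $C=C(\alpha)$ with the following properties.
\begin{itemize}
\item[(i)] For every $\kappa\ge1$ and every honest sequence,
$$\liminf_n r_n(\Gamma_n;\kappa)\ge C^{-1}\kappa^\tau e^{-C\sqrt{\log\kappa}}.$$
\item[(ii)] There is an honest sequence of randomized, location-scale equivariant CRs such that, for every $\kappa\ge1$,
$$\limsup_n\sup_{F\in\fU_\kappa}\frac{\cC[\Gamma_n;F]}{\cL_n(F)}\le C\kappa^\tau.$$
\end{itemize}
\end{theo}

Since $\cL_n\le\cO_n$, the theorem gives (\ref{main}) for either benchmark. We first establish the inequality that produces the exponent in the upper bound. Note that $1+\tau=1/\tau$.

\begin{lemm}
\label{lemm-golden}
Let $\gamma=\frac12z_\alpha$. For $z\ge0$ and $\lambda\ge z_{\alpha/2}$,
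$$\Phi(\lambda-z)\le C\,\psi(z)^{1-\tau}\exp\{\tau(\lambda^2/2-\gamma\lambda)\}.$$
\end{lemm}

\begin{proof}
Put $y=z-\gamma$. We have $\Phi(\lambda-z)\le e^{-(z-\lambda)_+^2/2}$ and, since $\gamma<z_\alpha$, also $e^{-y^2/2}\le C\psi(z)$. So it suffices to show that
$$(1-\tau)y^2-\tau(\lambda^2-2\gamma\lambda)\le(z-\lambda)_+^2+C.$$
With $v=y-\lambda/\tau$, the left side equals $(z-\lambda)^2-\tau v^2-2\gamma v-\gamma^2$. This settles the case $z\ge\lambda$. If $z<\lambda$, then $|y|\le\lambda$ and the left side is at most $(1-2\tau)\lambda^2+2\tau\gamma\lambda$. This is bounded above because $\tau>1/2$.
\end{proof}

\subsection{The Lower Bound}

We now prove Theorem \ref{theo-golden}(i).

\begin{proof}
Choose $z,\lambda\ge0$ with $\lambda=\tau z$ and $z^2+\lambda^2=2\log\kappa$, and put $\ell=\Phi(-\lambda)$. Suppose that $r_n(\Gamma_n;\kappa)\le\rho$ infinitely often, and let $a$ be the rule from Lemma \ref{lemm-necessary}. For almost every $t<\ell$, the level condition and the vanishing of $a$ beyond $z_\alpha+t$ give
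$$\int_{-\infty}^{z_\alpha}(1-a(t,x))\phi(x)\,dx\le\int_{z_\alpha}^{z_\alpha+t}\phi(x)\,dx\le\ell/2.$$
Hence $\int_{-\infty}^{-\lambda}a(t,x)\phi(x)\,dx\ge\ell/2$.

Take $s=-z-\ell$. For these $t$, the number $\mu=-(s+t)$ lies in $[z,z+1]$, and so
$$Ea(t,s+t+\xi)=\int a(t,x)\phi(x)e^{-\mu x-\mu^2/2}\,dx\ge\frac\ell2\,e^{z\lambda-(z+1)^2/2}.$$
Since $\ell\ge\phi(\lambda+1)$, the left side of (\ref{necessary}) is at least
$$\tfrac12\kappa\ell^2e^{z\lambda-(z+1)^2/2}\ge e^{z\lambda-\lambda^2/2-C(1+z)}=\kappa^\tau e^{-C(1+z)}.$$
The last equality uses $2\tau-\tau^2=\tau(1+\tau^2)$.

On the other hand, $\kappa\ell\le e^{z^2/2}$. Using the interval $[-z_{\alpha/2},z_{\alpha/2}]$, we obtain
$$\cO(W_s)\le2z_{\alpha/2}+\kappa\ell\,\Phi(z_{\alpha/2}-z)\le e^{C(1+z)}.$$
Thus $\rho\ge\kappa^\tau e^{-2C(1+z)}$, where $z\le\sqrt{2\log\kappa}$.
\end{proof}

\subsection{The Upper Bound}

For $t>0$, define $u(t)$ and $\lambda(t)$ by
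$$u(t)=z_\alpha+\min\{t/2,\beta\},\qquad\Phi(u(t))-\Phi(-\lambda(t))=1-\alpha.$$
As $t$ goes from $0$ to $2\beta$, the acceptance interval $[-\lambda(t),u(t)]$ moves from one-sided to equal-tailed. For a large integer $M$, put $\eta=2\beta/M$ and $J=2M^2$. Let $a_i$ be the indicator of
$$[-\lambda(i\eta)+3\eta,\ u(i\eta)-3\eta],\qquad i=1,\ldots,J,$$
and let $a_0=a_J$. Since $\lambda(\eta)=O(\sqrt{\log M})$, this is a scheme for large $M$. It satisfies $Ea_i(\xi)\ge1-\alpha-3\eta$ for all $i$. We now prove Theorem \ref{theo-golden}(ii).

\begin{proof}
We claim that, for $M\ge M_0(\alpha)$ and $\kappa\le M$,
\begin{equation}
\label{claim}
\cC(W)\le C\kappa^\tau\cL(W)
\end{equation}
whenever $W$ has depth at most $\kappa$ on the grid, with $C$ independent of $M$.

Granting this, Lemma \ref{lemm-transfer} provides increasing integers $n_M$ such that, for $n\ge n_M$, the $M$th scheme has coverage at least $1-\alpha-5\eta$ for all continuous $F$, and has ratio at most $2C\kappa^\tau$ against $\cL_n$ over $\fU_\kappa$ for $\kappa=1,\ldots,M$. Use that scheme for $n_M\le n<n_{M+1}$. Rounding $\kappa$ up to an integer then gives the theorem.

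To prove (\ref{claim}), normalize $\cL(W)=1$. By symmetry it suffices to sum over the blocks with $c_j\ge0$. Put $z_j=c_j+\eta$. The normalization gives
\begin{equation}
\label{budget}
\sum_{c_j\ge-2\beta}d_j\psi(z_j)\le C,\qquad\sum_{-1\le c_j<0}d_j\le C.
\end{equation}
Call the labels $(R,i)$ with $i<M$ {\em adverse}. Under such a label, the inclusion probability averaged over $\xi$ is at most $\Phi(\lambda(i\eta)-z_j)$.

{\em Step 1: Labels that are not adverse.} Let $\sigma_i=i\eta/2$. Put $S_j=\sigma_{i-1}$ if block $j$ has label $(L,i)$ with $i\le M$, and $S_j=\sigma_M=\beta$ otherwise. For a label that is not adverse, the inclusion probability is at most $\psi(z_j-S_j)$. By (\ref{key}) and (\ref{dh}),
$$d_jP\{S_j\ge\sigma_i\}\le\kappa d_{j-i},\qquad1\le i\le M.$$
Let $\sum'$ denote summation over the $i\in\{1,\ldots,M\}$ with $\psi(z_j-\sigma_i)>\sqrt\kappa\,\psi(z_j)$. Then
$$d_jE\psi(z_j-S_j)\le\sqrt\kappa\,d_j\psi(z_j)+\kappa\sum\nolimits'd_{j-i}\,[\psi(z_j-\sigma_i)-\psi(z_j-\sigma_{i-1})].$$
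Sum over $j$ and group the terms by $l=j-i$, so that $z_j=z_l+2\sigma_i$. The bracket becomes $\psi(z_l+\sigma_i)-\psi(z_l+\sigma_{i+1})$. By (\ref{psi1}), the condition defining $\sum'$ implies
$$\psi(z_l+\sigma_i)\le e^{\beta^2}\kappa^{-1/2}\psi(z_l).$$
For fixed $l$, the brackets are decrements of $\psi$ over nonoverlapping intervals, so their sum obeys the same bound. By (\ref{budget}), the total contribution is at most $C\sqrt\kappa\le C\kappa^\tau$.

{\em Step 2: Adverse labels with $c_j\ge J\eta/2$.} Put $l=j-J/2$, so that $c_l\ge0$ and $z_j=z_l+2\beta M$. By (\ref{key}) and (\ref{dh}), $d_jP\{\mbox{adverse label}\}\le\kappa d_l$. For large $M$, (\ref{psi2}) gives
$$\Phi(\lambda(\eta)-z_j)\le\psi(z_l+\beta M)\le2\psi(z_l)\psi(\beta M).$$
The total contribution is at most $C\kappa\psi(\beta M)$, which is bounded because $\kappa\le M$.

{\em Step 3: Adverse labels with $0\le c_j<J\eta/2$.} For these $j$ and $i<M$, let $\mu_{ji}=d_jP\{\mbox{label }(R,i)\}$. By (\ref{budget}), some block $j_0$ with $-1\le c_{j_0}<0$ has $d_{j_0}\le C\eta$. Put $g_j=\min\{d_{j_0},\ldots,d_j\}$, which is nonincreasing in $j$.

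For large $M$ we have $j-j_0\le J$, so $m_j^-(J)\le g_j$. Also $m_j^+(i)\ge g_{j+i}$. If $h_j>m_j^+(i)$, then necessarily $h_j=m_j^-(J)$. Therefore (\ref{labels}) and (\ref{dh}) give
$$\sum_{i'\le i}\mu_{ji'}\le\kappa\,(h_j-m_j^+(i))_+\le\kappa\,(g_j-g_{j+i}).$$
The right side telescopes in $j$, whence
\begin{equation}
\label{sparse}
\sum_j\sum_{i'\le i}\mu_{ji'}\le\kappa\, i\,d_{j_0}\le C\kappa\, i\eta.
\end{equation}
The function $G(t)=\exp\{\lambda(t)^2/2-\gamma\lambda(t)\}$ is nonincreasing. On $(0,2\beta)$ we have $dt=2\phi(\lambda)|d\lambda|/\phi(u)$, so $\int_0^{2\beta}G(t)dt\le C\int_0^\infty e^{-\gamma\lambda}d\lambda<\infty$. Summation by parts and (\ref{sparse}) now yield
$$\sum_{j,i}\mu_{ji}G(i\eta)\le C\kappa\eta\sum_{i<M}G(i\eta)\le C\kappa.$$
By Lemma \ref{lemm-golden}, H\"older's inequality and (\ref{budget}),
$$\sum_{j,i}\mu_{ji}\Phi(\lambda(i\eta)-z_j)\le C\Big(\sum_{j,i}\mu_{ji}\psi(z_j)\Big)^{1-\tau}\Big(\sum_{j,i}\mu_{ji}G(i\eta)\Big)^{\tau}\le C\kappa^\tau.$$
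The three steps establish (\ref{claim}).
\end{proof}

\section{Optimal CRs Focused on Unimodal Distributions}
\label{sect-unimodal}

When $\kappa=1$, the quantile density is a mixture of indicators of half-lines, and the price of adaptation is decided by a single half-line. For a rule $a$ and $s\in\Re$, define
$$R_a(s)=\int_0^\infty Ea(t,s+t+\xi)\,dt,\qquad \omega(s)=\min_I\int_I\Phi(x-s)\,dx,$$
where $I$ ranges over the intervals of normal probability $1-\alpha$. By Lemma \ref{lemm-bench}(i), $\omega(s)$ is the value of $\cO$ at Lebesgue measure on $(s,\infty)$. It is nonincreasing in $s$. Each such $I$ has right endpoint at least $z_\alpha$ and length at least $2z_{\alpha/2}$, and $\int_I\Phi(x-s)dx=E\nu(I\cap(s+\xi,\infty))$. Therefore
\begin{equation}
\label{omega}
\omega(s)\ge E\min\{(z_\alpha-s-\xi)_+,\ 2z_{\alpha/2}\}.
\end{equation}

\begin{theo}
\label{theo-unimodal}
For $\alpha\in(0,1/2)$, let $\rho^*=\inf_a\sup_sR_a(s)/\omega(s)$, the infimum being over all rules. Then
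$$\rho(1)=\rho^*\quad\mbox{and}\quad1<\rho^*<\infty.$$
If $\alpha=.05$, then $\rho^*\le1.18$.
\end{theo}

\begin{proof}
Lemma \ref{lemm-necessary} with $\kappa=1$ and Theorem \ref{theo-golden} give $\rho^*\le\rho(1)<\infty$. The set of rules is weak-$*$ compact and each $R_a(s)$ is lower semicontinuous in $a$, so some rule $a$ attains $\rho^*$. Let $a^\circ(x)$ be the indicator of $|x|\le z_{\alpha/2}$.

{\em Step 1: $\rho^*>1$.} We use the method of Blyth \cite{Bly}; see \cite{Jos} for the admissibility of the usual interval. Moving $[-z_{\alpha/2},z_{\alpha/2}]$ slightly to the left, with its probability fixed, reduces its cost. Hence $\omega(s)<R_{a^\circ}(s)$ for all $s$. If $\rho^*\le1$, it follows that
$$D_\varepsilon=\int e^{-\varepsilon|s|}\,[R_a(s)-R_{a^\circ}(s)]\,ds$$
is negative and bounded away from zero as $\varepsilon\downarrow0$.

Let $m=\phi*e^{-\varepsilon|\cdot|}$. Then $\int m=2/\varepsilon$ and $|\log[m(x-t)/m(t)]|\le\varepsilon|x|$. Since $\int[a(t,x)-a^\circ(x)]\phi(x)dx\ge0$,
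$$D_\varepsilon\ge\int_0^\infty m(t)\int[a(t,x)-a^\circ(x)]\left[\frac{m(x-t)}{m(t)}-\frac{\phi(x)}{\phi(z_{\alpha/2})}\right]dx\,dt.$$
The first bracket is nonpositive for $|x|\le z_{\alpha/2}$ and nonnegative elsewhere. The product can therefore be negative only where $|x^2-z_{\alpha/2}^2|\le2\varepsilon|x|$. This set has measure $O(\varepsilon)$, and on it the second bracket is $O(\varepsilon)$. Thus $D_\varepsilon\ge-C\varepsilon$, a contradiction.

{\em Step 2: From the optimal rule to a scheme.} Fix a small $\varepsilon>0$, and choose $L\ge z_{\alpha/2}$ with $2\Phi(-L)\le\varepsilon$. For $T>\beta$, let $\chi$ equal one on $[0,T]$, equal zero on $[2T,\infty)$, and be linear in between. Put
$$\bar a(t,x)=\chi(t)\,a(t,x)\,\mathbf 1\{|x|\le L\}+(1-\chi(t))\,a^\circ(x).$$
By Lemma \ref{lemm-necessary}, $\bar a$ vanishes almost everywhere on $\{x>z_\alpha+t\}$. We claim that, for large $T$,
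\begin{equation}
\label{glued}
R_{\bar a}(s)\le(\rho^*+\varepsilon)\,\omega(s)\quad\mbox{for all } s.
\end{equation}

First, $R_{\bar a}(s)\le R_a(s)+\int_s^\infty\psi(z+T-\beta)dz$. For $s\ge0$, the last integral is at most $2\psi(T-\beta)\omega(s)$, by (\ref{psi2}) and $\cL\le\cO$. For $-T/2\le s\le0$, it tends to zero uniformly as $T\to\infty$, while $\omega(s)\ge\omega(0)>0$. For $s<-T/2$, replacing $\chi(t)$ by $\chi(-s)$ changes $R_{\bar a}(s)$ by at most $T^{-1}\int|z|P\{|z+\xi|\le L\}dz$. On this range, therefore,
$$R_{\bar a}(s)\le\max\{R_a(s),2z_{\alpha/2}\}+O(1/T),$$
and $\omega(s)\ge2z_{\alpha/2}-o(1)$ by (\ref{omega}). Since $\rho^*\ge1$, (\ref{glued}) follows.

Let $\eta=\varepsilon/3$ and $t_i=(i-\frac12)\eta$, and choose $J$ with $J\eta\ge2T+L+2\varepsilon$. For $i\ge1$, define
$$a_i(x)=\frac1{\eta^2}\int_{(i-1)\eta}^{i\eta}\int_0^\eta\bar a(t,\ x+t-t_i+\varepsilon+v)\,dv\,dt.$$
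Let $a_0$ be the indicator of $|x|\le z_{\alpha/2}-2\varepsilon$. The $a_i$, $i\ge1$, are continuous and satisfy (\ref{support}), and the shifts $t-t_i+\varepsilon+v$ lie in $[0,2\varepsilon]$. Hence $a_0,\ldots,a_J$ form a scheme with $Ea_i(\xi)\ge1-\alpha-2\varepsilon$, and $a_0\le a_i$ for $i>J$. By (\ref{glued}),
\begin{equation}
\label{halfline}
\eta\sum_{i\ge1}Ea_i(s+t_i+\xi)=\frac1\eta\int_0^\eta R_{\bar a}(s+\varepsilon+v)\,dv\le(\rho^*+\varepsilon)\,\omega(s+\varepsilon).
\end{equation}

{\em Step 3: Superposition of half-lines.} Let $W$ have depth at most one on a grid, so that $h_j=d_j$. For $y>0$, let $E_y$ be the union of the blocks with $d_j\ge y$. Its complement is an interval, possibly empty or unbounded. Thus $E_y$ is either $\Re$ or a union of at most two half-lines.

Let $I$ be the optimal interval for $W$, and let $I'$ be obtained by moving each finite endpoint of $I$ inward by $\eta$. A block that meets $I'-\xi$ lies in $I-\xi$, so
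\begin{equation}
\label{layers}
\cO(W)=EW(I-\xi)\ge\frac1\eta\int_0^\infty E\nu\big(E_y\cap(I'-\xi)\big)\,dy.
\end{equation}
Substituting $y=Vd_j$ in the definition of $\cC(W)$ gives
$$\cC(W)=\frac1\eta\int_0^\infty K(y)\,dy,$$
where $K(y)$ is the expected total length of the included blocks of $E_y$ when all labels are computed with threshold $y$. We compare the two integrands on each component of $E_y$.

On a component $[s,\infty)$, the $i$th block has label $(L,i)$ if $i\le J$ and label $0$ otherwise. Its contribution to $K(y)$ is therefore bounded by (\ref{halfline}). Furthermore,
$$\omega(s+\varepsilon)\le\int_{I-\varepsilon}\Phi(x-s)\,dx\le\Big(1+\frac{2\varepsilon}{z_{\alpha/2}}\Big)\int_{I'}\Phi(x-s)\,dx.$$
Indeed, $I-\varepsilon$ extends beyond $I'$ only on the left and by at most $2\varepsilon$, while $\Phi$ is increasing and $\nu(I')\ge z_{\alpha/2}$. The last integral is the contribution of this component to the integrand of (\ref{layers}). Left half-lines are symmetric. If $E_y=\Re$, all labels are $0$, and $\eta\sum_j\phi(x-c_j)\le1+\eta$ gives $K(y)\le(1+\eta)\int a_0\le(1+\eta)\nu(I')$.

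It follows that $\cC(W)\le(\rho^*+\varepsilon)(1+C\varepsilon)\cO(W)$. Apply Lemma \ref{lemm-transfer}, and let $\varepsilon$ tend to zero sufficiently slowly with $n$. The resulting sequence is honest and shows that $\rho(1)\le\rho^*$.

{\em Step 4: The 95\% level.} Let $\alpha=.05$ and $\rho=1.18$. Let $a'(t,x)$ be the indicator that
$$x\le z_\alpha+t(1-1/\rho),\quad\mbox{and either } t\le.36\ \mbox{ or }\ {-2.56}\le x\le1.699 .$$
This is a rule, because $z_\alpha+.36(1-1/\rho)>1.699$ and
$$\Phi(1.699)-\Phi(-2.56)>.9553-.0053=.95.$$
For every $v$,
$$\int_0^\infty a'(t,v+t)\,dt\le\min\{\rho(z_\alpha-v)_+,\ 4.619\},$$
and $4.619<2\rho z_{\alpha/2}$. Taking $v=s+\xi$ and using (\ref{omega}), we obtain $R_{a'}\le\rho\,\omega$.
\end{proof}

\begin{rema}
For $\kappa=1$ and large $n$, the distributions in Lemma \ref{lemm-necessary} have densities that are nonincreasing on their support. Thus the price is still $\rho^*$ if content is assessed only over such densities.
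\end{rema}

\section{Brief Review of Existing Median CRs}
\label{sect-existing}

The sign-statistic based interval goes back to Thompson \cite{Tho}, and randomized versions with exact coverage were studied in \cite{ZZ}. In the notation of the arXiv version of \cite{PK}, $\Gamma_{10}$ and $\Gamma_{11}$ are the equivariant CRs focused on symmetric and on exponential distributions. The adaptive CRs $\Gamma_{12}$ and $\Gamma_{13}$ select gaps in decreasing order of $b(k;n,1/2)/\hat l(k)$ until binomial mass $1-\alpha$ is reached. They use, respectively,
$$\hat l(k)=X_{(k+1)}-X_{(k)}\quad\mbox{and}\quad\hat l(k)=\sum_{i=1}^{n-1}b(k;n,i/n)\,[X_{(i+1)}-X_{(i)}].$$
None of these four CRs combines honesty with a bounded ratio.

\begin{prop}
\begin{itemize}
\item[(i)] If an honest sequence selects gaps independently of the data, as $\Gamma_{10}$ and $\Gamma_{11}$ do, then $r_n(\Gamma_n;1)\to\infty$.
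\item[(ii)] For large $n$, the infimum of the coverage over continuous $F$ is at most $2^{1-n}$ for $\Gamma_{12}$ and at most $1-2\alpha+2^{1-n}$ for $\Gamma_{13}$.
\end{itemize}
\end{prop}

\begin{proof}
(i) Suppose that the ratio is bounded along a subsequence, and let $\delta$ be a weak-$*$ limit of the selection probabilities. Then $E\delta(\xi)\ge1-\alpha$. Evaluating the content at the $F_{n,s}$ of Lemma \ref{lemm-necessary} shows that the rule $a(t,x)=\delta(x)$ satisfies (\ref{necessary}) with $\kappa=1$. Hence $\delta=0$ almost everywhere on $x>z_\alpha$, and by reflection also on $x<-z_\alpha$. This gives $E\delta(\xi)\le1-2\alpha$, a contradiction.

(ii) Let $F$ be uniform on $[-\varepsilon,0]\cup[1,1+\varepsilon]$, and let $\varepsilon\downarrow0$ with $n$ fixed. Let $B$ count the negative observations, and suppose that $0<B<n$. The median lies in gap $B$. Its length tends to one, while the other interior gaps shrink to zero.

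Thus $\Gamma_{12}$ ranks gap $B$ after all other interior gaps, and omits it for large $n$. For $\Gamma_{13}$, we have $\hat l(k)\to b(k;n,B/n)$. The gaps then enter in increasing order of $k$ if $B>n/2$, and in decreasing order if $B<n/2$. So the median is missed with the sum of the rejection probabilities of the two one-sided level-$\alpha$ sign tests, apart from the event $B\in\{0,n\}$, which has probability $2^{1-n}$.
\end{proof}

Paul and Kuchibhotla \cite{PaK} analyze the width of the sign-statistic based interval, including cases where the density at the median is zero, infinite or discontinuous. Their comparison is with a Wald interval, under a local power-law condition on $F$. Measuring one procedure against a separate benchmark for each member of a shape-constrained class follows Cai, Low and Xia \cite{CLX}. They obtain constant-factor adaptation for monotone and convex regression functions, with coverage over the constrained class. Wang and Gao \cite{WG} use differences of sample quantiles for instance-optimal point estimation of the center of a symmetric log-concave density. We are not aware of earlier upper or lower bounds on $\rho(\kappa)$, where coverage is required for all continuous distributions.

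\section{Concluding Remarks}
\label{sect-conclusion}

With coverage maintained asymptotically and uniformly, the oracle of \cite{PK} can be approached within a constant factor over all unimodal densities, but the factor cannot be one. When valleys of depth $\kappa$ are allowed, the best factor grows as $\kappa^{\tau+o(1)}$, and this exponent can be attained without knowing $\kappa$.

These are worst-case statements. The distributions in the lower bounds change with $n$, and their features lie within a probability distance of order $n^{-1/2}$ from the median. The block CRs are randomized and need not be intervals, and their performance at moderate sample sizes has not been studied here. It remains open to evaluate $\rho^*$, to close the factor $e^{C\sqrt{\log\kappa}}$ between the bounds in (\ref{main}), and to determine the price when the CR must be an interval or must have exactly the oracle's level at every sample size.

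\begin{thebibliography}{99}

\bibitem{Bly} Blyth, C.\ R.\ (1951). On minimax statistical decision procedures and their admissibility. {\em Ann.\ Math.\ Statist.} {\bf 22}, 22--42.

\bibitem{CLX} Cai, T.\ T., Low, M.\ G.\ and Xia, Y.\ (2013). Adaptive confidence intervals for regression functions under shape constraints. {\em Ann.\ Statist.} {\bf 41}, 722--750.

\bibitem{Jos} Joshi, V.\ M.\ (1966). Admissibility of confidence intervals. {\em Ann.\ Math.\ Statist.} {\bf 37}, 629--638.

\bibitem{PaK} Paul, M.\ and Kuchibhotla, A.\ K.\ (2024). Inference for median and a generalization of HulC. arXiv:2403.06357.

\bibitem{PK} Pe\~na, E.\ A.\ and Kim, T.\ (2018). Median confidence regions in a nonparametric model. arXiv:1811.04140.

\bibitem{Pra61} Pratt, J.\ W.\ (1961). Length of confidence intervals. {\em J.\ Amer.\ Statist.\ Assoc.} {\bf 56}, 549--567.

\bibitem{Pra63} Pratt, J.\ W.\ (1963). Shorter confidence intervals for the mean of a normal distribution with known variance. {\em Ann.\ Math.\ Statist.} {\bf 34}, 574--586.

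\bibitem{Tho} Thompson, W.\ R.\ (1936). On confidence ranges for the median and other expectation distributions for populations of unknown distribution form. {\em Ann.\ Math.\ Statist.} {\bf 7}, 122--128.

\bibitem{WG} Wang, Q.\ and Gao, C.\ (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

\bibitem{YH} Yu, C.\ and Hoff, P.\ D.\ (2018). Adaptive multigroup confidence intervals with constant coverage. {\em Biometrika} {\bf 105}, 319--335.

\bibitem{ZZ} Zieli\'nski, R.\ and Zieli\'nski, W.\ (2005). Best exact nonparametric confidence intervals for quantiles. {\em Statistics} {\bf 39}, 67--71.

\end{thebibliography}

\end{document}
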